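# The False Discovery Cost of Keeping Clusters Whole in Online Testing

Claude

*Autonomous unpublished manuscript*

**Contents**

1. Abstract
2. Introduction
3. Preliminaries: Online FDR and Divergences
4. Formalization of Cluster Preservation
5. The Audited Forgiving Scan
6. Optimality
7. Known Signal Density
8. Comparison with Earlier Methods
9. Discussion
10. Conclusion

References

## 1. Abstract

An online test preserves a cluster of signals if it answers with a single run of rejections that starts inside the cluster and lasts to its end. This paper finds the lowest false discovery rate (FDR) at which preservation is asymptotically possible, when the FDR must be controlled for every configuration of nulls.

The model has $n$ independent p-values and at most $n^\kappa$ signals. Clusters have length at least $c\log n$ and are separated by at least $\log^2 n$ nulls. Each cluster has its own nonincreasing p-value density, taken from a fixed finite list that is unknown to the procedure. Above a sharp detection threshold on $c$, we give the critical FDR level explicitly, both for preserving every cluster and for making fewer than $n^\gamma$ errors.

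One randomized procedure, given $n,\kappa,\gamma$ and the level, controls the FDR in finite samples and succeeds above the critical level. Below it, no FDR-controlling online procedure succeeds if it must also handle long clusters of a weaker density. We also solve the problem for a single known density.

## 2. Introduction

Chen and Wang [1] modified the LBORD rule of Javanmard and Montanari [2] for streams in which signals arrive consecutively. Besides power, they wanted the rejections to show how many clusters there are. In their experiment with one cluster of 1000 signals, LBORD typically returned 80 to 100 fragments. Their Adaptive Forgiving rule, which tolerates occasional large p-values inside a run, usually returned at most four.

That rule has no exact FDR guarantee, and it keeps rejecting well after a cluster has ended. The authors proposed cutting this overshoot to two rejections, and asked how tuning could be made adaptive. Behind both proposals lies a basic question: how much must an online test forgive in order to keep clusters whole, and when can the FDR pay for it?

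We answer this question in the model of Section 4. There are three results.

1. A procedure that knows neither the densities, the lengths nor the positions of the clusters preserves detectable clusters whenever its FDR level exceeds an explicit value $\alpha^*$ (Theorems 5.2 and 5.3).
2. Neither the detection threshold nor $\alpha^*$ can be lowered for such a procedure (Theorem 6.1). The necessary overshoot has order $\log n$, with a constant given by a Jensen–Shannon divergence.
3. If all clusters share one known density, a Kullback–Leibler divergence takes its place (Theorem 7.1).

For example, take $N(\mu,1)$ signals with $\mu$ fixed and known. The sharp condition for preserving every cluster at FDR level $\alpha$ is
$$\frac{c\mu^2}{2}>\max\Big\{(1+\sqrt\kappa)^2,\ \ 1-\kappa+\frac{\kappa}{\alpha}\Big\}.\tag{2.1}$$
The first term is the threshold without FDR control. For $\kappa=1/2$ and $\alpha=0.05$, the two terms are about $2.9$ and $10.5$. Thus the FDR level changes the required cluster length at first order.

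**Earlier work.** Online error control began with alpha-investing [3] and includes LORD [2], SAFFRON [4] and ADDIS [5]. Chen and Arias-Castro [6] showed that LORD attains the first-order boundary for scattered sparse signals, a boundary that does not involve $\alpha$. The methods of [7, 8] adapt to changing signal frequencies. These results concern the number of discoveries, and not the runs that they form.

Offline, signal segments are studied in [9, 10], and FDR control for scans and change points in [11, 12]. The closest online result we know is that of Kaddouri and Ndaoud [13]. They determine, up to constants, the Bayes misclassification risk in a slowly mixing Gaussian hidden Markov model, with no FDR or unbroken-run requirement. We know of no earlier sharp result on preserving clusters under online FDR control.

Several tools below are borrowed. Detection delay bounds and window-limited likelihood scans come from Lorden [14] and Lai [15]. The detection threshold is Hoeffding's error trade-off [16], and the divergence $G$ is the one in Gutman's two-sample problem [17]. The audit combines Storey's estimator [18] with exponential supermartingales as in [19]. The non-identifiability of the null proportion is discussed in [20].

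## 3. Preliminaries: Online FDR and Divergences

A procedure may use a random seed that is independent of the p-values. It is *online* if its decision at time $t$ depends only on the seed and $p_1,\dots,p_t$. If $R(t)$ and $V(t)$ count the rejections and false rejections up to time $t$, then
$$FDP(t)=\frac{V(t)}{R(t)\vee1},\qquad FDR(t)=E[FDP(t)].$$
Our procedure controls the FDR whenever
$$P(p_t\le u\mid p_1,\dots,p_{t-1})\le u\quad\text{for every null } t \text{ and every } u\in[0,1].\tag{3.1}$$
The impossibility results apply to a larger class of procedures.

**Definition 3.2.** A procedure is *valid at level* $\alpha\in(0,1)$ if $FDR(n)\le\alpha$ whenever the p-values are independent, the nulls are uniform, and the signals have nonincreasing densities.

Let $U\equiv1$ be the uniform density on $(0,1)$, and let $D(g\|m)=\int g\log(g/m)$. A *signal density* is a nonincreasing density $f$ with $0<D_f:=D(f\|U)<\infty$. Put $\pi_f=f(1-)$. For $0<\lambda<1$ and $c,w\ge0$, define
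$$\psi_f(\lambda)=-\log\int f^\lambda,\qquad G_f(c,w)=\min_m\big[cD(f\|m)+wD(U\|m)\big],$$
where the minimum is over densities.

**Lemma 3.3.**

(a) *For every density $g$, we have $(1-\lambda)D(g\|U)+\lambda D(g\|f)\ge\psi_f(\lambda)$, with equality when $g\propto f^\lambda$.*

(b) *The minimum in $G_f$ is attained at $m=(cf+w)/(c+w)$, and*
$$G_f(c,w)=cD_f-z_f(c,w),\qquad z_f(c,w):=(c+w)D(m\|U).$$
*The function $z_f$ is nondecreasing in $c$ and nonincreasing in $w$. The function $G_f$ is nondecreasing, concave and homogeneous of degree one. For $c>0$, it goes continuously from $0$ to $cD_f$ as $w$ goes from $0$ to $\infty$.*

(c) *Let $\bar f$ be $f$ averaged over each of $M$ equal bins. As $M\to\infty$, the quantities $D_{\bar f}$, $\psi_{\bar f}(\lambda)$ and $G_{\bar f}(c,w)$ converge to those of $f$.*

*Proof.* In (a), the difference between the two sides is $D(g\|f^\lambda/\int f^\lambda)$.

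In (b), replacing $m$ by $m'$ increases the objective by $(c+w)D(m\|m')$. Taking $m'=U$ gives the formula. Write $z_f=c\,\varphi(y)/y$, where $y=c/(c+w)$ and $\varphi(y)=D(yf+1-y\|U)$. Since $\varphi$ is convex and $\varphi(0)=0$, the ratio $\varphi(y)/y$ is nondecreasing. It tends to $0$ as $y\to0$, by dominated convergence applied to $(m\log m-m+1)/y$. The shape of $G_f$ follows because it is a minimum of linear functions with nonnegative coefficients. Continuity at $w=0$ follows from $G_f\le c\log(1+w/c)+w\log(1+c/w)$.

In (c), $\bar f\to f$ almost everywhere and hence in $L^1$, which handles $\psi$. Jensen's inequality and Fatou's lemma give $D_{\bar f}\to D_f$, and likewise for the mixture $m$. □

## 4. Formalization of Cluster Preservation

A *cluster* is a maximal interval of signals. A *run* is a maximal interval of rejections.

**Definition 4.1 (Preservation).** A run *preserves* a cluster if it starts inside the cluster, contains its last index, meets no other cluster, and is the only run meeting this cluster. Let $\mathrm{Err}$ be the number of clusters that are not preserved plus the number of runs that preserve no cluster.

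The numbers of runs and clusters differ by at most $\mathrm{Err}$. When $\mathrm{Err}=0$, the end of each run also correctly announces that its cluster is over.

**Examples 4.2.** Write `1` for a signal and `R` for a rejection.

```
truth   00111111110000
(i)     ....RRRRRRRR..   preserved
(ii)    ....RRR.RRR...   split
(iii)   ....RRRR......   abandoned early
```

Adapting the terms of [1], we call the missed signals in (i) the *head*, the rejected signals the *body*, and the rejected nulls the *tail*.

Fix $0\le\gamma<\kappa\le1$, and write
$$\ell=\log n,\qquad N=n^\gamma,\qquad A=1-\gamma,\qquad B=\kappa-\gamma .$$

**Definition 4.3 (Streams and success).** A *type* is a pair $(f,c)$, with $f$ a signal density and $c>0$. Let $\mathcal T$ be a finite set of types that does not depend on $n$. A *stream over* $\mathcal T$ consists of $n$ independent p-values such that:

- nulls are uniform, and there are at most $n^\kappa$ signals;
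- consecutive clusters are separated by at least $\ell^2$ nulls;
- each cluster has some type $(f,c)\in\mathcal T$, meaning that its p-values have density $f$ and its length is at least $c\ell$.

A sequence of procedures *succeeds on* $\mathcal T$ if $P(\mathrm{Err}<N)\to1$ uniformly over these streams. For $\gamma=0$, this means no errors at all.

**Definition 4.4 (Critical values).** The *detection threshold* is
$$c_0(f)=\inf_{0<\lambda<1}\frac{(1-\lambda)A+\lambda B}{\psi_f(\lambda)}.$$
For $c>c_0(f)$, let $h^*=A/D_f$, and let $w^*$ solve $G_f(c,w^*)=B$. The *critical level* is
$$\alpha^*(f,c)=\frac{\pi_f\,(c-h^*)+w^*}{(c-h^*)+w^*}.\tag{4.5}$$

Taking $g=f$ in Lemma 3.3(a) shows that $c>c_0(f)$ implies $cD_f>A\ge B$. Hence $h^*<c$, and Lemma 3.3(b) gives a unique solution $w^*>0$.

In units of $\ell$, the numbers $h^*$, $c-h^*$ and $w^*$ will be the lengths of the head, body and tail. The whole tail consists of false discoveries. The body is charged at rate $\pi_f$, because the data cannot exclude that this fraction of it is null.

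## 5. The Audited Forgiving Scan

### 5.1. Definition

Divide $[0,1]$ into $M=\lceil\ell^{1/5}\rceil$ equal bins. For an interval $I$ of indices, let $\hat g_I$ be the histogram density of its p-values, and put
$$Z(I)=|I|\,D(\hat g_I\|U)=\max_g\sum_{i\in I}\log g(p_i).$$
The maximum is over densities that are constant on each bin.

Let $\Lambda=\lceil\ell^{5/4}\rceil$. The *window* at time $t$ is the set of positive integers in $(t-\Lambda,t]$. Let $Z_t^*$ be the largest $Z(I)$ over intervals in this window, and let $Z_t$ be the largest over those ending at $t$. Intuitively, $Z_t$ measures evidence that a cluster is in progress, and $Z^*_t-Z_t$ measures evidence that it has ended. Set
$$a=A\ell+\sqrt\ell,\qquad b=B\ell+\sqrt\ell,\qquad k=\max\{100,\lceil4/\alpha\rceil,\lfloor\ell^{1/10}\rfloor\}.$$

**Definition 5.1 (Audited Forgiving Scan).**

*Scan.* An *alarm* is triggered at time $t<n$ if $Z_t\ge a$ and the window contains no index of an earlier alarm. The alarm consists of the indices $t+1,\dots,t'$. Here $t'$ is the first time after $t$ at which one of the following holds:

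- $Z^*_{t'}-Z_{t'}\ge b$;
- $t'\ge t+\Lambda$ and $Z_{t'}<a$;
- $t'=n$.

*Audit.* Draw independent $S_0$ and $S_1$, uniform on $\{0,\dots,\lceil N/4\rceil-1\}$ and $\{1,\dots,k^5\}$ respectively. Discard the first $S_0$ alarms. List the p-values in the remaining alarms, in order, as $\tilde p_1,\tilde p_2,\dots$, and put $\xi_j=k\,1\{\tilde p_j>1-1/k\}$. The audit *fails at step* $j$ if
$$\sum_{r=i}^j\xi_r>\Big(\alpha-\frac3k\Big)(j-i+1)+k^3\quad\text{for some } i\le\min(j,k^5).$$

*Decision.* Reject the hypothesis of $\tilde p_j$ if $j\ge S_1$ and the audit has not failed before step $j$. Accept all other hypotheses.

Whether an index belongs to an alarm is known before its p-value is seen. In particular, an arbitrarily large p-value can be forgiven.

### 5.2. FDR control

**Theorem 5.2.** *Under (3.1), the Audited Forgiving Scan has $FDR(t)\le\alpha$ for every $n\ge2$, every $t\le n$ and every set of nulls.*

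*Proof.* Condition on $S_0$. If step $j$ is null, then (3.1) gives
$$E\big[e^{-\xi_j/k^2}\mid\text{past}\big]\le1-\tfrac1k(1-e^{-1/k})\le\exp\big\{-k^{-2}(1-\tfrac1{2k})\big\}.$$
Let $V_j$ count the nulls among steps $S_1,\dots,j$. Given $S_1$, the process
$$\exp\Big\{k^{-2}\Big[(1-\tfrac1{2k})V_j-\sum_{r=S_1}^j\xi_r\Big]\Big\}$$
is a nonnegative supermartingale starting at one. By Ville's inequality, with probability at least $1-e^{-k}$,
$$V_j\le\Big(1+\frac1k\Big)\Big(\sum_{r=S_1}^j\xi_r+k^3\Big)\quad\text{for all } j\ge S_1.$$

Let $j^*$ be the smaller of the first failure step and the number of steps taken by time $t$. It does not depend on $S_1$. The rejected steps are $S_1,\dots,j^*$, so $R(t)=(j^*-S_1+1)_+$.

The audit has not failed before $j^*$, and $\xi_{j^*}\le k$. Therefore $\sum_{r=S_1}^{j^*}\xi_r\le(\alpha-3/k)R(t)+k^3+k$. On the event above, this yields
$$V(t)\le(\alpha-2/k)R(t)+3k^3.$$
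Given the p-values, $R(t)$ takes at most $k^5$ positive values, each with probability $k^{-5}$. Hence
$$FDR(t)\le\alpha-\frac2k+\frac{3(1+5\log k)}{k^2}+e^{-k}\le\alpha,$$
since each of the last two terms is at most $1/k$ for $k\ge100$. □

### 5.3. Preservation

**Theorem 5.3.** *Suppose every type in the finite set $\mathcal T$ satisfies $c>c_0(f)$ and $\alpha^*(f,c)<\alpha$. Then the Audited Forgiving Scan succeeds on $\mathcal T$.*

We first show that the alarms match the clusters. We then bound their heads and tails, and finally show that the audit never interrupts them. All estimates hold for large $n$, uniformly over streams.

Call a time $t$ *bad* in any of three cases.

1. Its window contains no signal, and $Z_t\ge a$.
2. It is a signal, and $Z_t^*-Z_t\ge b$.
3. It is at position at least $\lceil c\ell\rceil-1$ in a cluster of type $(f,c)$, and $Z_t<a$.

Let $X$ be the number of bad times. A cluster $[\nu,\nu']$ is *clean* if $[\nu-3\Lambda,\nu'+\Lambda]$ contains no bad time. These neighborhoods are disjoint, so at most $X$ clusters are unclean.

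**Lemma 5.4.** *Suppose $c>c_0(f)$ for every type. Then $EX\le Ne^{-\sqrt\ell/2}$. Every clean cluster is preserved by an alarm whose tail has length at most $\Lambda$. There are at most $2X$ other alarms, and together they contain at most $4\Lambda X$ nulls.*

*Proof.* Let $W$ be an interval of length at most $\Lambda$. Put $Z^\circ(W)=\sum_{i\in W}\log\bar f_i(p_i)$, where $\bar f_i$ is the binned true density of $p_i$.

For a fixed interval $I\subseteq W$ and a fixed histogram $g$, the variable $\exp\{\sum_I\log g(p_i)-Z^\circ(W)\}$ has mean at most one. The number of possible pairs $(I,g)$ is at most $Q=\Lambda^2(\Lambda+1)^M=e^{o(\sqrt\ell)}$. Thus
$$P\Big(\max_{I\subseteq W}Z(I)-Z^\circ(W)\ge y\Big)\le Qe^{-y}.\tag{5.5}$$

**Case 1.** Here $Z^\circ=0$ on the window. The expected number of these bad times is at most $nQe^{-a}=NQe^{-\sqrt\ell}$.

**Case 2.** The signals in the window form a suffix and share one density, so $Z_t\ge Z^\circ$. The expected number is at most $n^\kappa Qe^{-b}=NQe^{-\sqrt\ell}$.

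**Case 3.** Choose $\lambda$ with $c\psi_f(\lambda)>(1-\lambda)A+\lambda B$. Let $I$ consist of the last $\lceil c\ell\rceil-1$ indices up to $t$. If $Z(I)<a$, then Lemma 3.3(a) and (c) give
$$Z(I)-Z^\circ(I)=|I|D(\hat g_I\|\bar f)\ge\frac{|I|\psi_{\bar f}(\lambda)-(1-\lambda)a}{\lambda}\ge(B+\eta)\ell$$
for a fixed $\eta>0$. By (5.5), the expected number is at most $NQn^{-\eta}$.

Adding the three cases proves the bound on $EX$.

Now let $[\nu,\nu']$ be clean. No alarm is triggered in $[\nu-3\Lambda,\nu)$, and any earlier alarm ends by $\nu-2\Lambda$. An alarm is therefore triggered inside the cluster, by position $\lceil c\ell\rceil-1$. It cannot end before $\nu'$, since its end would be a bad time. It ends by $\nu'+\Lambda$, when the window is entirely null. The next trigger is no earlier than $\nu'+\Lambda$. So this alarm preserves the cluster.

Any other alarm is triggered either at a bad time of Case 1, or in $[\nu,\nu'+\Lambda)$ for an unclean cluster. Among those triggered for one such cluster, all but the last end before $\nu'$, at bad times of Case 2 or 3. This gives at most $2X$ alarms.

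A null in one of these alarms is among its first $\Lambda$ indices, or immediately follows a bad time of Case 1, or lies within $\Lambda$ after an unclean cluster. The number of such nulls is at most $2X\Lambda+X+X\Lambda\le4\Lambda X$. □

In particular, rejecting all alarms without any audit gives $\mathrm{Err}\le3X$. So $c>c_0(f)$ suffices for success when no FDR control is required.

**Lemma 5.6.** *For each type, fix $h\in(h^*,c)$ and $w>w^*$. Each cluster has an event of probability at least $1-e^{-\ell^{1/4}}$ on which the following holds. If the cluster is clean, its alarm consists of at least $(c-h)\ell-1$ signals followed by at most $w\ell+1$ nulls.*

We call a cluster *typical* when this event occurs.

*Proof.* Let $t_1=\nu-1+\lceil h\ell\rceil$ and $t_2=\nu'+\lceil w\ell\rceil$. If $t_2>n$, the tail bound is automatic and we ignore $t_2$.

Take the event that, for every interval in the windows at $t_1$ and $t_2$, every bin count is within $\ell^{3/4}$ of its mean. By Hoeffding's inequality, it fails with probability at most $4\Lambda^2M\exp(-2\ell^{3/2}/\Lambda)\le e^{-\ell^{1/4}}$.

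We have $Z(I)=\sum_y y\log(My/|I|)$, where $y$ runs over the bin counts. On this event, replacing the counts by their means changes $Z(I)$ by $O(M\ell^{3/4}\log\ell)=o(\ell)$. An interval with $d$ signals and $d'$ nulls therefore satisfies
$$Z(I)=z_{\bar f}(d,d')+o(\ell).$$
It follows that $Z_{t_1}\ge h\ell D_{\bar f}-o(\ell)\ge a$. The alarm is triggered by time $t_1$.

The window at $t_2$ contains some number $d_0\ge c\ell$ of signals, so $Z^*_{t_2}\ge d_0D_{\bar f}-o(\ell)$. Each interval in it that ends at $t_2$ either has no signals, or has at most $d_0$ signals and at least $w\ell$ nulls. By Lemma 3.3(b),
$$Z^*_{t_2}-Z_{t_2}\ge d_0D_{\bar f}-z_{\bar f}(d_0,w\ell)-o(\ell)\ge\ell\,G_{\bar f}(c,w)-o(\ell).$$
The right side exceeds $b$ because $G_f(c,w)>B$. The alarm ends by time $t_2$. □

*Proof of Theorem 5.3.* Since $\alpha^*<\alpha$ for each of finitely many types, we can choose $\alpha'<\alpha$, $\varepsilon>0$ and, for each type, numbers $h\in(h^*,c)$, $w>w^*$ and $\pi'>\pi_f$ such that
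$$(\alpha'-\pi')(c-h)-(1-\alpha')w\ge3\varepsilon .$$
Put $\theta_t=kP(p_t>1-1/k)$. This equals $1$ for a null and is at most $\pi'$ for a signal. Give index $t$ the *credit* $\alpha'-\theta_t$.

Call an alarm *good* if it belongs to a clean, typical cluster. By Lemma 5.6, the credits of a good alarm have nonnegative partial sums and total at least $2\varepsilon\ell$. Since $k^5=o(\ell)$, this remains true after deleting up to $k^5$ initial indices.

Give a good alarm *cost* zero. Give any other alarm a cost equal to its number of nulls plus $2\varepsilon\ell$. Every partial sum of its credits is then at least $2\varepsilon\ell$ minus its cost.

**Step 1: costs are small.** By Markov's inequality, $X\le N/\ell^3$ with probability tending to one. Also, with probability tending to one, at most $r/\ell$ of the first $r$ clusters are atypical, simultaneously for all $r$. Indeed, applying Markov's inequality at powers of two bounds the failure probability by $O(\ell^2e^{-\ell^{1/4}})$. Work on both events.

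The clean clusters served by the first $r$ alarms are among the first $r+X$ clusters. By Lemma 5.4, the total cost of the first $r$ alarms is at most
$$2\Lambda(r+X)/\ell+O(\Lambda X)=o(\ell)(r+N),\tag{5.7}$$
uniformly in $r$.

**Step 2: the random start is safe.** Call a value of $S_0$ *safe* if, for every $r\ge1$, the next $r$ alarms cost at most $\varepsilon\ell r$ in total. Nonexistent alarms have cost zero.

By (5.7), a violation must have $r\le N$, so its interval of alarms lies within the first $2N$. Select violating intervals greedily from left to right, each time starting from the smallest unsafe value not yet covered. They are disjoint, and their total length is at least the number of unsafe values. By (5.7), that length is at most $o(\ell)\,3N/(\varepsilon\ell)=o(N)$. So $S_0$ is safe with probability tending to one.

For a safe start, the first retained alarm, if there is one, is good. Moreover, the credits of audit steps $i,\dots,j$ have nonnegative sum whenever $i\le\min(j,k^5)$. To see this, suppose step $j$ lies in the $r$-th retained alarm. If that alarm is not good, the sum is at least $2\varepsilon\ell r-\varepsilon\ell r$. If it is good, the same bound holds with $r-1$ in place of $r$.

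**Step 3: the audit never fails.** Write $\tilde\theta_j$ for the value of $\theta$ at step $j$. Then
$$E[e^{\xi_j/k^2}\mid\text{past}]\le\exp\{k^{-2}(1+1/k)\tilde\theta_j\}.$$
Apply Ville's inequality for each $i\le k^5$. With probability at least $1-k^5e^{-k}\to1$, all these $i$ and all $j\ge i$ satisfy
$$\sum_{r=i}^j\xi_r\le\Big(1+\frac1k\Big)\sum_{r=i}^j\tilde\theta_r+k^3 .$$
By Step 2, $\sum_{r=i}^j\tilde\theta_r\le\alpha'(j-i+1)$. Since $(1+1/k)\alpha'<\alpha-3/k$ for large $n$, the audit never fails.

The output therefore consists of all alarms except the first $S_0$, with fewer than $k^5$ indices trimmed from the start of one good alarm. Trimming does not affect preservation. Hence $\mathrm{Err}\le3X+S_0<N$. □

## 6. Optimality

In this section, procedures may know the set of types.

**Theorem 6.1.** *Let $(f,c)$ be a type.*

(a) *If $c<c_0(f)$, no sequence of online procedures succeeds on $\{(f,c)\}$, with or without FDR control.*

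(b) *If $c>c_0(f)$ and $\alpha<\alpha^*(f,c)$, there is a signal density $m$ with $\pi_m<\alpha$ that has the following property. For every $c'>0$, no sequence of online procedures valid at level $\alpha$ succeeds on $\{(f,c),(m,c')\}$.*

**Remark 6.2.** The tail $w^*$ is nonincreasing in the cluster length, so $\alpha^*(m,c')\to\pi_m$ as $c'\to\infty$. For large $c'$, the type $(m,c')$ is therefore covered by Theorem 5.3. Thus, apart from boundary cases, no type can be added to the family covered by that theorem.

The proof uses a random stream. Given $w\ge0$, a signal density $m$ and $c'>0$, put
$$L=\lceil c\ell\rceil,\qquad L'=\lceil\max(c',c+w+1)\ell\rceil .$$
Cut time into $J\sim n/\ell^2$ *slots* of length $L'+\lceil\ell^2\rceil$. Let $K=n^\kappa/\ell^3$ and $q=K/J$. Independently, each slot is:

- *short* with probability $q$, in which case it begins with $L$ signals of density $f$;
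- *long* with probability $q/\ell$, in which case it begins with $L'$ signals of density $m$;
- *empty* otherwise.

All remaining indices are null. There are $(1+o_P(1))K$ short clusters, and the long clusters hold $O_P(K)$ signals in total. With probability tending to one, this is a stream over $\{(f,c),(m,c')\}$. Note that $N=o(K)$.

**Lemma 6.3.** *Suppose a sequence of online procedures has $P(\mathrm{Err}<N)\to1$ on this random stream.*

(a) *No density $g$ satisfies both $cD(g\|U)<A$ and $cD(g\|f)<B$.*

(b) *Let $0<h<c$, $hD_f<A$ and $cD(f\|m)+wD(U\|m)<B$. Then all but $o_P(K)$ short clusters are preserved with a head of at least $\lfloor h\ell\rfloor$ and a tail of at least $\lfloor w\ell\rfloor$.*

*Proof.* Call a slot *faulty* in any of three cases:

- it is empty and a run starts in it;
- it is short and no run starts in its first $L$ positions;
- it is long and a run ends in its first $L'-1$ positions.

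Distinct faulty slots give distinct errors. Call a slot *live* if fewer than $N$ earlier slots are faulty. Liveness is determined before the slot begins. At most $2N$ live slots are faulty, and with probability tending to one all slots are live.

For an event $E$ concerning a slot and its past, let $\bar P_\rho(E)$ be the probability that the slot is live and $E$ occurs, averaged over the $J$ slots. Here the slot's p-values have law $\rho$, and the past has its usual law. The bound on faulty live slots gives
$$\begin{aligned}
\bar P_{\rm empty}(\text{a run starts in the slot})&\le4N/J=n^{-A+o(1)},\\
\bar P_{\rm short}(\text{no run starts in positions }1,\dots,L)&\le2N/K=n^{-B+o(1)},\\
\bar P_{\rm long}(\text{a run ends in positions }1,\dots,L'-1)&\le2N\ell/K=n^{-B+o(1)}.
\end{aligned}\tag{6.4}$$

Suppose $E$ uses only the first $d$ p-values of the slot, and let $\rho,\rho'$ be two laws for them. Then, for every $y$,
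$$\bar P_\rho(E)\le n^{y}\,\bar P_{\rho'}(E)+\rho\Big(\log\frac{d\rho}{d\rho'}>y\ell\Big).\tag{6.5}$$

For (a), suppose such a $g$ exists, and take $\rho=g^{\otimes L}$. By the law of large numbers, its log likelihood ratios against the empty and short laws are $(cD(g\|U)+o_P(1))\ell$ and $(cD(g\|f)+o_P(1))\ell$. Consider the event that a run starts in the first $L$ positions. By (6.4) and (6.5), both this event and its complement have $\bar P_\rho\to0$. So the average probability of being live tends to zero, a contradiction.

For (b), first compare the short and empty laws on the first $\lfloor h\ell\rfloor$ positions. Since $hD_f<A$, the $\bar P_{\rm short}$-probability of a run starting there tends to zero.

Next compare the short and long laws on the first $d=L+\lfloor w\ell\rfloor$ positions. Under the short law, the log likelihood ratio is
$$\big(cD(f\|m)+wD(U\|m)+o_P(1)\big)\ell.$$
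Whether a run ends in the first $d-1$ positions is determined by time $d$. By (6.4) and (6.5), its $\bar P_{\rm short}$-probability also tends to zero.

The expected number of live short slots with either event is therefore $o(K)$. With probability tending to one, all slots are live and fewer than $N$ clusters are unpreserved. This proves (b). □

*Proof of Theorem 6.1.* (a) Use the random stream with $m=f$ and $w=0$. By Lemma 6.3(a), success implies that the nonempty convex set
$$C=\{(y,z)\in\mathbb R^2:\ y\ge D(g\|U),\ z\ge D(g\|f)\text{ for some density } g\}$$
is disjoint from the open quadrant $\{y<A/c,\ z<B/c\}$. A separating line gives $\lambda\in[0,1]$ such that
$$c\,[(1-\lambda)y+\lambda z]\ge(1-\lambda)A+\lambda B\quad\text{on } C.$$
The choice $g=f$ excludes $\lambda=1$. If $0<\lambda<1$, the equality case of Lemma 3.3(a) gives $c\ge c_0(f)$. If $\lambda=0$, it gives $c\psi_f(\lambda')\ge(1-\lambda')A$ for every $\lambda'\in(0,1)$. Letting $\lambda'\to0$ again gives $c\ge c_0(f)$.

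(b) Write $\pi=\pi_f$. We first choose $m$, $w>0$ and $h<h^*$ that satisfy the conditions of Lemma 6.3(b) and
$$\alpha':=\frac{\pi(c-h)+w}{(c-h)+w}>\alpha.\tag{6.6}$$

**Case 1: $\pi<\alpha$.** Since $\alpha<\alpha^*$, we can choose $w$ with
$$\frac{(\alpha-\pi)(c-h^*)}{1-\alpha}<w<\min\Big\{w^*,\frac{(\alpha-\pi)c}{1-\alpha}\Big\}.$$
Put $m=(cf+w)/(c+w)$. Then $\pi_m<\alpha$ and $cD(f\|m)+wD(U\|m)=G_f(c,w)<B$. Taking $h$ close to $h^*$ gives (6.6).

**Case 2: $\pi\ge\alpha$.** Here $f$ is bounded below, so $D(U\|f)<\infty$. Use density $f$ for the long clusters too, take $w>0$ with $wD(U\|f)<B$, and take any $h\in(0,h^*)$. Then (6.6) holds. Only the type $(f,c)$ is used, so the second density in the theorem can be any signal density with $\pi_m<\alpha$.

In either case, suppose a valid sequence succeeds. Let $R_1$ count its rejections in short clusters, and $R_0$ those outside all clusters. By Lemma 6.3(b),
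$$R_1\le(c-h+o_P(1))K\ell,\qquad R_0\ge(w-o_P(1))K\ell .$$

Now generate the same p-values in a second way. Independently make each index of a short cluster null with probability $\pi$. Otherwise give it the nonincreasing density $(f-\pi)/(1-\pi)$. The joint law of the slots, p-values and decisions is unchanged. The new model is a mixture of configurations allowed by Definition 3.2, so its FDR is at most $\alpha$.

Consider the indices of short clusters that come strictly after the first start of a run in their cluster. Membership in this set is determined before the index's own label and p-value are drawn. The number of new nulls in it, minus $\pi$ times its size, is therefore a martingale sum with variance at most $KL$.

All but $o_P(K)$ short clusters are preserved. So this set differs from the set counted by $R_1$ in only $o_P(K\ell)$ indices. The long clusters contribute $O_P(K)$ rejections. Hence, in the new model,
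$$FDP(n)=\frac{\pi R_1+R_0}{R_1+R_0}+o_P(1)\ge\alpha'-o_P(1).$$
Taking expectations contradicts (6.6). □

## 7. Known Signal Density

The divergence $G_f$ appears because a cluster followed by nulls can be mistaken for one longer, weaker cluster. If all clusters share a known density, that explanation is unavailable, and a shorter tail suffices.

Let $w^\circ=B/D(U\|f)$, with $w^\circ=0$ if the divergence is infinite. Define $\alpha^\circ(f,c)$ by (4.5), with $w^\circ$ in place of $w^*$.

**Theorem 7.1.** *Let $c>c_0(f)$. If $\alpha>\alpha^\circ(f,c)$, some sequence of online procedures valid at level $\alpha$, depending on $f$, succeeds on $\{(f,c)\}$. If $\alpha<\alpha^\circ(f,c)$, none does.*

*Proof.* Suppose $\alpha<\alpha^\circ$. Then $D(U\|f)<\infty$, since otherwise $\pi_f=w^\circ=0$. Repeat the proof of Theorem 6.1(b) with $m=f$, taking $w<w^\circ$ and $h<h^*$ close enough to these values that (6.6) holds.

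Suppose $\alpha>\alpha^\circ$, and let $g=\max(\bar f,1/\ell)$. In Definition 5.1, replace $Z^*_t-Z_t$ by the largest value of $-\sum_{i\in I}\log g(p_i)$ over intervals $I$ that end at $t$, lie in the current alarm, and have length at most $\Lambda$. Alarms remain predictable, so Theorem 5.2 still holds.

In Case 2 of Lemma 5.4, call a signal time bad if some interval of length at most $\Lambda$, ending there and lying inside its cluster, has such a sum at least $b$. Since $\int f/g\le1$, this has probability at most $\Lambda e^{-b}$. The rest of that lemma is unchanged.

In Lemma 5.6, take any $w>w^\circ$. Since $|\log g|\le\log\ell$, the sum over the $\lceil w\ell\rceil$ nulls after a typical cluster is $-w\ell\int\log g+o(\ell)$. Fatou's lemma applied to $g-1-\log g$ gives $\liminf(-\int\log g)\ge D(U\|f)$. So this sum exceeds $b$, and the alarm ends in time. The proof of Theorem 5.3 now applies with $w^\circ$ in place of $w^*$. □

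**Corollary 7.2.** *Let $f$ be the density of the one-sided p-value of a $N(\mu,1)$ statistic, with $\mu>0$ fixed and known. Put $\beta=1-\kappa$ and $y=c\mu^2/2$, and assume $y>\beta$. Define*
$$\gamma^*=\kappa-\min\Big\{\frac{(y-\beta)^2}{4y},\ \alpha(y-\beta)\Big\}.$$
*For $\gamma\in[0,\kappa)$, valid online procedures can succeed on $\{(f,c)\}$ if $\gamma>\gamma^*$, and cannot if $\gamma<\gamma^*$.*

*Proof.* Here $D_f=D(U\|f)=\mu^2/2$, $\psi_f(\lambda)=\lambda(1-\lambda)\mu^2/2$ and $\pi_f=0$. Since $A=\beta+B$, the condition $c>c_0(f)$ reads $y>(\sqrt A+\sqrt B)^2$, which is $B<(y-\beta)^2/(4y)$. Also, $\alpha^\circ=B/(y-\beta)$.

Now apply Theorems 6.1(a) and 7.1. If $\gamma<\gamma^*$ falls exactly on the detection boundary, first increase it slightly, which only makes success easier. □

Taking $\gamma=0$ gives (2.1). The FDR term is the strictly smaller one in $\gamma^*$ exactly when $\alpha<1/4$ and $y>\beta/(1-4\alpha)$.

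## 8. Comparison with Earlier Methods

Lemma 6.3(b) addresses the proposal in [1] to cap tails at two rejections. If $D(U\|f)<\infty$, no online rule with bounded tails succeeds, even when $f$ is known and FDR control is dropped. Tails of order $\log n$ are necessary.

Earlier rules also have difficulty entering a cluster. Call a rule *rejection-driven* if it rejects when $p_t\le\alpha_t$ for a predictable level $\alpha_t$, and one of the following holds.

1. The level depends on the past only through the decisions and the p-values of rejected hypotheses.
2. The level cannot increase after an acceptance.

The first class contains LBORD and both methods of [1]. The second contains SAFFRON and ADDIS with constant tuning parameters and nonincreasing spending sequences.

**Proposition 8.1.** *Let $\kappa<1$. For any type $(f,c)$ and any $\alpha<1$, no sequence of rejection-driven rules valid at level $\alpha$ succeeds on $\{(f,c)\}$.*

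*Proof.* Use the random stream of Section 6 with $m=f$, and stop the rule after $\lfloor K\ell^2\rfloor$ rejections. Let $u_i$ be the probability, given the past and the seed, of a rejection in the first $L$ positions of slot $i$ if that slot is empty. Each slot is empty with probability at least $1/2$, so $\sum_iEu_i\le2K\ell^2$.

Every level used in these positions, up to and including the first rejection, is at most $u_i$. In class 1, this holds because those levels are fixed at the start of the slot. In class 2, they are bounded by the first level.

Let $F$ be the distribution function of $f$. A short cluster in slot $i$ receives a rejection with conditional probability at most $LF(u_i)$. Since $F$ is concave, the expected number of short clusters that receive a rejection is at most $KL\,F(2q\ell^2)$.

Jensen's inequality gives $F(x)\log(F(x)/x)\le\int_0^xf\log f$, so $F(x)\log(1/x)\to0$ as $x\to0$. Since $2q\ell^2=n^{\kappa-1+o(1)}$, the expected number above is $o(K)$.

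A successful rule must therefore exceed $\lfloor K\ell^2\rfloor$ rejections with probability tending to one. There are only $O_P(K\ell)$ signals, so its FDR tends to one, a contradiction. □

## 9. Discussion

The FDR guarantee holds in finite samples and does not assume that the signals are clustered. It does require the p-values to be independent of the seed. It therefore does not cover hypotheses chosen in response to the procedure's reported decisions.

The preservation results are asymptotic. They assume independence, separated clusters and finitely many fixed densities. The procedure is given the horizon and the sparsity bound, although $\kappa=1$ is always allowed. The boundary cases $c=c_0$, $\alpha=\alpha^*$ and $\alpha=\alpha^\circ$ are not settled.

The constants in Definition 5.1 were chosen for the proofs and are far too conservative for practical use. No simulations were run. Finite-sample tuning, adaptation to $\kappa$, and signals that weaken as $n$ grows are natural next problems.

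## 10. Conclusion

For separated clusters in the model of Section 4, we have determined when an online test can keep clusters whole while controlling the FDR for all null configurations. Avoiding false starts forces a missed head, and avoiding breaks forces a tail of false discoveries. Apart from boundary cases, preservation is possible exactly when the clusters are detectable and the body is long enough to pay for that tail. Formula (4.5) gives the resulting FDR level when clusters may have different unknown densities, and the Audited Forgiving Scan succeeds at every level above it.

## References

[1] Chen, W., and Wang, M. STAT 27850 project, 2016.

[2] Javanmard, A., and Montanari, A. On online control of false discovery rate. arXiv:1502.06197, 2015.

[3] Foster, D., and Stine, R. α-investing: a procedure for sequential control of expected false discoveries. *J. R. Stat. Soc. B*, 2008.

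[4] Ramdas, A., Zrnic, T., Wainwright, M., and Jordan, M. SAFFRON: an adaptive algorithm for online control of the false discovery rate. *ICML*, 2018.

[5] Tian, J., and Ramdas, A. ADDIS: an adaptive discarding algorithm for online FDR control with conservative nulls. *NeurIPS*, 2019.

[6] Chen, S., and Arias-Castro, E. Sequential multiple testing. arXiv:1705.10190, 2017.

[7] Gang, B., Sun, W., and Wang, W. Structure-adaptive sequential testing for online false discovery rate control. arXiv:2003.00113, 2020.

[8] Xu, Z., and Ramdas, A. Dynamic algorithms for online multiple testing. arXiv:2010.13953, 2020.

[9] Jeng, X. J., Cai, T. T., and Li, H. Optimal sparse segment identification with application in copy number variation analysis. *J. Amer. Statist. Assoc.*, 2010.

[10] Kou, J., and Walther, G. Large-scale inference with block structure. arXiv:1907.00085, 2019.

[11] Siegmund, D., Zhang, N., and Yakir, B. False discovery rate for scanning statistics. *Biometrika*, 2011.

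[12] Davis, L., and Walther, G. An optimal false discovery rate controlling procedure for changepoint detection. arXiv:2608.00219, 2026.

[13] Kaddouri, I., and Ndaoud, M. Sharp and adaptive cluster recovery in slowly mixing Gaussian hidden Markov models. arXiv:2610.09123, 2026.

[14] Lorden, G. Procedures for reacting to a change in distribution. *Ann. Math. Statist.*, 1971.

[15] Lai, T. L. Information bounds and quick detection of parameter changes in stochastic systems. *IEEE Trans. Inform. Theory*, 1998.

[16] Hoeffding, W. Asymptotically optimal tests for multinomial distributions. *Ann. Math. Statist.*, 1965.

[17] Gutman, M. Asymptotically optimal classification for multiple tests with empirically observed statistics. *IEEE Trans. Inform. Theory*, 1989.

[18] Storey, J. A direct approach to false discovery rates. *J. R. Stat. Soc. B*, 2002.

[19] Katsevich, E., and Ramdas, A. Simultaneous high-probability bounds on the false discovery proportion in structured, regression and online settings. *Ann. Statist.*, 2020.

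[20] Genovese, C., and Wasserman, L. A stochastic process approach to false discovery control. *Ann. Statist.*, 2004.
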